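# Diamond-free Fragments of Regular Grammar Logics with Seriality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the complexity of satisfiability for diamond-free formulas (in negation normal form) in every regular grammar logic without converse, with any set of modalities required to be serial. For each fixed logic the problem is NP-, PSPACE-, or EXP-complete. With one propositional variable it is in P or complete for one of these three classes. Four conditions on a finite monoid attached to the logic determine the case. We show that three of them are decidable. The fourth, which is needed to tell NP from PSPACE, we only show to be semi-decidable. Achilleos gave such a classification for combinations of D, T, D4, and S5 by inclusion axioms. For that family we also prove an explicit criterion, which corrects the last case of his theorem.

## 1 Introduction

Satisfiability is PSPACE-complete for the modal logics K, T, and S4 [13], and it remains so with one propositional variable [11]. Much work has gone into finding which parts of the syntax are responsible; see [12] and the survey [3]. Diamonds are the obvious candidate, since they ask for new worlds. Seriality axioms also ask for new worlds, and axioms that connect modalities let one box reach many of them.

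Achilleos [1] showed that this is enough for PSPACE- and EXP-hardness, with no diamonds and one variable. His main theorem classifies the diamond-free fragments of the logics $(N,\subset,F)$, in which each modality obeys D, T, D4, or S5 and the only interactions are inclusions $\Box_i\phi\to\Box_j\phi$. He asks about other interactions, such as $\Box_i\phi\to\Box_j\Box_i\phi$, which comes from Justification Logic [2].

A natural setting for the question is that of grammar logics [8], whose axioms have the form $\Box_i\phi\to\Box_{j_1}\cdots\Box_{j_k}\phi$. When the grammar is regular, satisfiability is in EXP [5, 7]. Demri identified classes of such logics that are EXP-hard and classes that are in PSPACE [5, 6]. Those results concern the language with diamonds. We know of no classification of diamond-free fragments with interactions other than inclusion.

In this paper we classify the diamond-free fragments of all regular grammar logics with seriality and without converse (Theorem 1). Each is NP-, PSPACE-, or EXP-complete. Hardness holds with one variable, except when satisfiable formulas have models of constant size. The theorem covers the logics of [1] that do not use S5, and every extension of them by axioms $\Box_i\phi\to\Box_j\Box_i\phi$ whose grammar is regular. The grammar is regular, for instance, if the modalities can be numbered so that $j\le i$ in every such axiom and every inclusion.

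We then treat the whole family $(N,\subset,F)$, including S5 (Theorem 2). This confirms the first three cases of the theorem of [1]. Its last case, which asserts membership in NP (in P with one variable), turns out to contain harder logics.

The main difficulty is that a box need not name a single successor. Worlds that look different in a tableau can sometimes be merged and sometimes be forced apart. We capture the second possibility by finite sets of words called forks. Forks simulate diamonds, and their absence makes minimal models narrow.

We borrow several tools. The tableau uses automaton-labelled formulas, as in [10]. The reductions encode machines as in [9], with the one-variable code of [1]. The representatives of Lemma 5 generalize the clusters of [2, Lemma 1]. The induction over ideals in Proposition 4 is familiar from proofs of Simon's factorization forest theorem [17].

## 2 Grammar Logics and Satisfiability

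Fix a finite set $N$ of modalities. All formulas are diamond-free: they are built from literals, $\top$, and $\bot$ by $\wedge$, $\vee$, and $\Box_i$ for $i\in N$. The size of a formula is its length as a string, and the logic is never part of the input. An *address* is a word $\alpha=i_1\cdots i_k\in N^*$. We write $\Box_\alpha$ for $\Box_{i_1}\cdots\Box_{i_k}$ and $R_\alpha$ for the corresponding composition of accessibility relations.

A *grammar logic with seriality* is given by finitely many rules $i\to\alpha$ and a set $D\subseteq N$. In its frames, $R_\alpha\subseteq R_i$ for every rule, and $R_a$ is serial for every $a\in D$. It is *regular* if the words derivable from each $i$ form a regular language. Until Section 4.4 we fix such a logic, with automata for these languages.

**Lemma 1.** *One can compute a set $\Sigma\subseteq D$, a morphism $w\mapsto\bar w$ from $\Sigma^*$ onto a finite monoid $S$, sets $F_i\subseteq S$, and addresses $\pi_a$ for $a\in\Sigma$, with the following properties. Let $L_i=\{w:\bar w\in F_i\}$, and let $\mathcal T$ be the frame on $\Sigma^*$ with $R_i=\{(x,xw):w\in L_i\}$.*

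1. *$\mathcal T$ is a frame of the logic, and every satisfiable formula can be satisfied at its root $\varepsilon$.*
2. *For $a\in\Sigma$, we have $a\in L_a$, and every word $w$ with $\bar w=\bar a$ contains $a$.*
3. *In $\mathcal T$, the relation $R_{\pi_a}$ is serial, and $x\,R_{\pi_a}\,xw$ implies $\bar w=\bar a$.*

*Proof.* Let $\Lambda_i$ be the set of words over $D$ derivable from $i$. On $D^*$, put $u\le v$ if $xuy\in\Lambda_i$ implies $xvy\in\Lambda_i$ for all $x,y,i$. The associated equivalence is a congruence of finite index, and $u\le v$ whenever $v$ is derivable from $u$.

For $a\in D$ choose $\pi_a\ge a$ in a maximal class; then $\pi_a\in\Lambda_a$. Let $S$ be the monoid generated by the classes of these words, and let $\Sigma$ index a minimal generating subset. Extend $\pi$ to a morphism $\Sigma^*\to D^*$, let $\bar w$ be the class of $\pi(w)$, and choose $F_i$ so that $L_i=\pi^{-1}(\Lambda_i)$. This gives 2.

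The rules hold in $\mathcal T$. For $a\in D$ the class of $\pi_a$ is in $S$, so $L_a\neq\emptyset$ and $R_a$ is serial. If $x\,R_{\pi_a}\,xw$, then $\pi(w)$ is derivable from $\pi_a$, and maximality gives 3.

Finally, take any world $g(\varepsilon)$ of any model, and choose worlds $g(w)$ for $w\in D^*$ with $g(w)\,R_a\,g(wa)$. The map $g\circ\pi$ preserves every $R_i$. Pulling back the valuation along it preserves the truth of diamond-free formulas. ∎

We call $\bar w$ the *value* of $w$, and we say that $w$ *fixes* $s\in S$ if $s\bar w=s$. An *expansion* of a word replaces each letter by a word of the same value. The languages $L_\alpha=L_{i_1}\cdots L_{i_k}$ are closed under expansions. Every $w\in\Sigma^*$ is also an address, and $w\in L_w$.

For $C\subseteq\Sigma$, a *$C$-structure* is a set with arrows $\xrightarrow{a}$, $a\in C$, such that $x\xrightarrow{a}y$ whenever some path from $x$ to $y$ is labelled by an expansion of $a$. The tree $\Sigma^*$ is a structure, with $x\xrightarrow{a}xw$ when $\bar w=\bar a$. A subset of a structure is *$C$-serial* if each of its points has an $a$-successor in it for every $a\in C$.

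An *unfolding from $x$* is a map $h$ on $C^*$ with $h(\varepsilon)=x$ and $h(w)\xrightarrow{a}h(wa)$. An unfolding into a structure preserves all arrows of the tree. We say that $x$ *forces $Z$ along* a set $W$ of words if $h(W)$ meets $Z$ for every unfolding $h$ from $x$.

### Tableau

Fix $\phi$ of size $n$, and regard different occurrences of a subformula as different. A *token* is a pair $(s,\Box_i\psi)$ of an element of $S$ and a subformula. It *fires* if $s\in F_i$. A *type* is a set of subformulas and tokens that contains neither $\bot$ nor opposite literals and obeys these rules:

- With a conjunction it contains both conjuncts, and with a disjunction at least one disjunct.
- With $\Box_i\psi$ it contains $(1,\Box_i\psi)$.
- With a token $(s,\Box_i\psi)$ that fires it contains $\psi$.

Let $t\cdot s=\{(s's,\chi):(s',\chi)\in t\}$. The types form a structure, with $t\xrightarrow{a}t'$ if $t\cdot\bar a\subseteq t'$. A successor of $t$ is also a successor of every type included in $t$.

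**Lemma 2.** *The formula $\phi$ is satisfiable if and only if it belongs to a member of a $\Sigma$-serial set $Y$ of types. In that case it has a model with $|Y|$ worlds. Satisfiability is in EXP.*

*Proof.* In a model on $\mathcal T$, give $x$ the subformulas true at $x$ and the tokens $(s,\Box_i\psi)$ such that $xw\models\psi$ whenever $s\bar w\in F_i$. These types form a serial set.

Conversely, given $Y$, put $t\,R_i\,t'$ if a path in $Y$ from $t$ to $t'$ has its label in $L_i$. This is a frame of the logic. Make each variable true at the types that contain it. By induction, every formula in $t$ is true at $t$.

The largest serial set is found by repeatedly deleting types that lack a successor. ∎

For a set of tokens $\Theta\subseteq t$, let $\mathrm{cl}_t(\Theta)$ be the type generated from $\Theta$ by the rules, always choosing the first disjunct that lies in $t$. Let ${\downarrow}Y$ be the set of types included in members of $Y$. If $Y$ is $C$-serial, $t\in{\downarrow}Y$, and $c\in C$, then $t\cdot\bar c$ is included in some $t'\in Y$. We fix one, put $t*c=\mathrm{cl}_{t'}(t\cdot\bar c)$, and extend this notation to words.

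## 3 Lower Complexity Bounds

This section uses only the following data, which Lemma 1 provides. There is a frame of the logic with a world $o$ at which every satisfiable formula can be satisfied. It carries arrows $\xrightarrow{a}$, and there are addresses $\pi_a$ such that $R_{\pi_a}$ is serial and included in $\xrightarrow{a}$.

Let $p$ be a word and $W$ a finite nonempty set of words. Let $O$ be the set of worlds reached from $o$ by paths labelled in $pW^*$. We call $(p,W)$ a *track* if there is a map $\kappa:O\to\{0,1\}^*$ such that
$$x\in O,\quad w\in W,\quad x\xrightarrow{w}y\quad\Longrightarrow\quad\kappa(y)\in\{\kappa(x)0,\ \kappa(x)1\}.$$
The track is *branching* if, in addition, every $x\in O$ forces both $\kappa^{-1}(\kappa(x)0)$ and $\kappa^{-1}(\kappa(x)1)$ along $W$.

**Proposition 1.** *Suppose there is a track $(p,W)$. Satisfiability for one-variable formulas is:*

1. *NP-hard, if $p=\varepsilon$;*
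2. *PSPACE-hard, if some address $\alpha$ has $o\,R_\alpha\,x$ for all $x\in O$, and EXP-hard if the track is also branching;*
3. *PSPACE-hard, if $p=\varepsilon$, the track is branching, and some $R_\alpha$ includes $\xrightarrow{w}$ for all $w\in W$.*

*Proof.* Write $[a]$ for $\Box_{\pi_a}$, extend this to words, and put
$$[W]\psi=\bigwedge_{w\in W}[w]\psi,\qquad\langle W\rangle\psi=\bigvee_{a:\ a^{-1}W\neq\emptyset}[a]\langle a^{-1}W\rangle\psi.$$
Here $a^{-1}W=\{w:aw\in W\}$, and $\langle W\rangle\psi$ has the extra disjunct $\psi$ when $\varepsilon\in W$. Both formulas have size $O(|\psi|)$. Induction on the longest word of $W$ gives two facts.

- If $x$ forces a set of worlds satisfying $\psi$ along $W$, then $x\models\langle W\rangle\psi$.
- If $x\models\langle W\rangle\psi\wedge[W]\chi$, then a path labelled in $W$ leads from $x$ to a world satisfying $\psi\wedge\chi$.

Fix $z\in W$ and a variable $q$. For 1, replace the literals of the $j$-th variable of a propositional formula by $[z]^jq$ and $[z]^j\neg q$. These exclude each other by seriality. Every assignment is realized by letting $q$ at $x$ depend on $|\kappa(x)|$.

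For 2 and 3, take an alternating polynomial-space machine [4] and an input. In each round the universal player chooses a bit $u$, and then the existential player chooses a bit $e$. Suppose that the machine halts in fewer than $2^d$ rounds. Add a $d$-bit clock. A halted machine waits, and an overflow of the clock restores the initial configuration, whatever the current one is.

A *record* is a bit string $r=(c,u,e)=r_1\cdots r_l$, where $c$ is a configuration with its clock. Polynomial-size Boolean formulas $\delta_j$ give the bits of the next configuration $\delta(r)$. Another such formula, $\mathit{safe}$, says that $c$ is not rejecting.

If the machine accepts, there is a nonempty set $\Delta$ of safe records such that, for all $r\in\Delta$ and $u$, some $(\delta(r),u,e)$ is in $\Delta$. Conversely, if the existential player can stay safe for $2^{d+1}$ rounds from some record, then the machine accepts.

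We write a record along $k=2l+3$ steps of the track as $110r_10r_2\cdots0r_l0$, with positions numbered from $0$. For a Boolean formula $\theta$, obtain $\theta^\circ$ from its negation normal form by replacing $r_j$ and $\neg r_j$ with $[z]^{2j+1}q$ and $[z]^{2j+1}\neg q$. Put
$$\mathit{head}=q\wedge[z]q,\qquad\mathit{start}=\bigvee_{j<k}[z]^j\mathit{head},\qquad\mathit{next}(\psi)=[z]^{k-1}[W]\psi.$$
Let $\mathit{rule}$ be $\neg q\vee[z]\neg q\vee\xi$, where $\xi$ is the conjunction of
$$\bigwedge_j(r_j\vee\neg r_j)^\circ\ \wedge\ \mathit{safe}^\circ\ \wedge\ \mathit{next}(\mathit{head}),$$
$$\bigwedge_j\Big(\big((\neg\delta_j)^\circ\vee\mathit{next}(c_j^\circ)\big)\wedge\big(\delta_j^\circ\vee\mathit{next}((\neg c_j)^\circ)\big)\Big),$$
$$[z]^{k-1}\big(\langle W\rangle u^\circ\wedge\langle W\rangle(\neg u)^\circ\big).$$
For a track that is not branching, use a deterministic machine and omit the last line.

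In case 2 the reduction outputs $[p]\mathit{start}\wedge\Box_\alpha\mathit{rule}$. In case 3 we use an alternating polynomial-time machine, so that $2^d$ is polynomial, and output
$$\mathit{start}\wedge\bigwedge_{j\le k(2^{d+1}+1)}\Box_\alpha^j\mathit{rule}.$$

Suppose the output holds at $o$. A world satisfying $\mathit{head}\wedge\mathit{rule}$ carries a unique record $r$, which is safe. For each $u$, a path labelled in $W^k$ leads from it to a world that satisfies $\mathit{head}$ and carries $\delta(r)$ and $u$; for a deterministic machine we disregard $u$. The formula $\mathit{start}$ supplies a first head, and $\mathit{rule}$ holds for at least $2^{d+1}$ rounds from there. So the machine accepts.

Suppose the machine accepts. Assign records of $\Delta$ to binary strings, starting with any record at $\varepsilon$. If $\sigma$ has record $r$, then $\sigma j$ also has record $r$, unless $k$ divides $|\sigma j|$. In that case it has a record $(\delta(r),j,e)\in\Delta$. At $x\in O$, give $q$ the bit at position $|\kappa(x)|\bmod k$ in the code of the record of $\kappa(x)$. Make $q$ false outside $O$.

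Then $\mathit{start}$ holds throughout $O$. The formula $\xi$ holds at position $0$, and $\neg q\vee[z]\neg q$ holds at all other worlds. So $\mathit{rule}$ holds everywhere. ∎

## 4 A General Characterization

We use Green's relations $\mathcal R,\mathcal L,\mathcal J$, their orders, and the following facts about finite monoids [14]. If $st\,\mathcal J\,s$, then $st\,\mathcal R\,s$. If $ts\,\mathcal J\,s$, then $ts\,\mathcal L\,s$. Inside a $\mathcal J$-class, every $\mathcal R$-class meets every $\mathcal L$-class. Left multiplication preserves $\mathcal R$, and right multiplication preserves $\mathcal L$.

### 4.1 Cuts and Forks

List the $\mathcal J$-classes of $S$ that contain values of letters, each before those below it. Every class $J$ in the list defines a *stage*. Let $A$ be the set of letters with value in $J$, let $B$ be the set of letters of earlier stages, and let $C=A\cup B$. Let $S_C$ be the monoid of values of $C^*$.

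A word whose value is in $J$ or above it lies in $C^*$. Likewise, expansions of letters of $B$ lie in $B^*$. The notions below refer to a fixed stage, and words are over $C$ unless we say otherwise.

Define an automaton whose states are the $\mathcal L$-classes of $J$, called *live*, and one *dead* state. For $a\in A$ let $\lambda_a$ be the class of $\bar a$. The transitions are of three kinds.

- If $s$ is in a live state and $s\bar c\in J$, then $c$ leads from that state to the class of $s\bar c$. This transition is *inner*.
- Every other transition on a letter of $B$ leads to the dead state.
- Every other transition on a letter $a\in A$ leads to $\lambda_a$ and is a *cut*.

Note that $a\in A$ leads to $\lambda_a$ from every state.

**Lemma 3.** *From any state, a word and its expansions lead to the same state and make the same number of cuts.*

*Proof.* Let $w$ expand a letter $c$. If the transition on $c$ is inner, so is the whole run on $w$, and it ends in the same state. If it is not inner and $c\in B$, then $w\in B^*$ leads to the dead state without a cut.

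Otherwise $c\in A$ is a cut. By Lemma 1(2), $w=w_1aw_2$ with $w_1\in B^*$ and $a\in A$. The values of $w_1a$ and $aw_2$ are in $J$, so $\overline{w_1a}\,\mathcal R\,\bar c$ and $\overline{aw_2}\,\mathcal L\,\bar c$. By the first relation the run on $w_1a$ is not entirely inner, so this $a$ is a cut. By the second, the rest of the run is inner and ends in $\lambda_c$. ∎

Fix $a_0\in A$ and start the automaton in $\lambda_0=\lambda_{a_0}$. The *level* $\ell(x)$ of a word is its number of cuts. A *step* is a word that leads back to $\lambda_0$. Steps are closed under concatenation, and their levels add.

Two words are in the same *territory* if their prefixes up to and including the last cut coincide; the words of level $0$ form one territory. The territories form a tree. The *local value* of $x$ is the value of its suffix that begins with the last cut, or $\overline{a_0x}$ if there is no cut. If $x$ leads to a live state, that state is the $\mathcal L$-class of its local value.

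A *cell* is a maximal set of steps with the same territory and local value. The cell of $\varepsilon$ is
$$P=\{w: w\text{ fixes }\bar a_0\}.$$

For $a\in A$, the $\mathcal R$-class of $\bar a$ meets $\lambda_0$. So we can fix a word $e_a$ beginning with $a$, and a word $e'_a$, such that $\bar e_a\in\lambda_0$ and $\overline{e_ae'_a}=\bar a$. Every word ending in $e_a$ is a step, and every word of $P$ fixes $\bar e_a$.

A *cone* is a union of sets $xC^*$ in which the last letter of $x$ is a cut. A territory that meets a cone is included in it. A finite set $W\subseteq C^*$ is a *fork* if there are two disjoint cones that every $x\in P$ forces along $W$. If we replace each word of a fork by an extension of it, the result is again a fork.

Call $f\in S$ *visible* if $f\bar v\in F_i$ and $f\overline{vv'}=f$ for some $i\in N$ and $v,v'\in C^*$. The complexity of the logic depends on four conditions. Each asks for a stage with the stated property.

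- **(Ray)** There is a step of positive level.
- **(Loop)** A step of positive level fixes a visible element.
- **(Branch)** There are a fork $W$, a step $v$, and an address $\alpha$ with $vW\subseteq L_\alpha$.
- **(Tree)** There is a fork of steps that all fix the same visible element.

For example, let $a,b$ be serial and included in a transitive modality. This is the EXP-complete logic $\mathsf D_2\oplus_\subseteq\mathsf{K4}$ of [1]. Here $S=\{1,\bar a,\bar b,0\}$. At the stage with $A=\{a\}$ and $B=\{b\}$, the set $\{a,ba\}$ is a fork that fixes the visible element $0$. If we add $\Box_a\phi\to\Box_b\Box_a\phi$, this set is no longer a fork, because an unfolding can send both words to $ba$.

**Lemma 4.** *Let $\tau$ be a territory of positive level.*

1. *For steps $x,x'\in\tau$, there is a step $g$ of level $0$ such that $xg$ is an expansion of $x'$ and lies in the cell of $x'$.*
2. *For steps $g,g'$ of level $0$, whether $xg$ and $xg'$ share a cell does not depend on the step $x$.*
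3. *For every fork $W$ and every cell of $\tau$, there are two disjoint cones that all words of the cell force along $W$.*

*Proof.* Let $x_1a$ be the shortest word of $\tau$. For 1, write $x=x_1ax_2$ and $x'=x_1ax_2'$. Choose $w$ with $\overline{ax_2w}=\bar a$, and put $g=wx_2'$. Part 2 holds because local values of steps are $\mathcal L$-equivalent.

For 3, let $\beta$ be the local value of the cell, and choose $s$ with $s\beta=\bar a_0$. Since $\beta\,\mathcal R\,\bar a$, we have $s\bar a\,\mathcal R\,\bar a_0$, so $s\bar a=\overline{a_0v}$ for some $v$. This $v$ has level $0$ and leads to $\lambda_a$. Hence $x_1aw\mapsto vw$ is an isomorphism of subtrees that preserves the cuts in $w$ and sends the cell into $P$. Pull back the cones of the fork. ∎

**Proposition 2.** *With one variable, satisfiability is NP-hard under (Ray), PSPACE-hard under (Loop) or (Branch), and EXP-hard under (Tree).*

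*Proof.* We build tracks in $\mathcal T$ for Proposition 1. The tree $\Sigma^*$ is a disjoint union of copies $x_0C^*$ of $C^*$, where $x_0$ is empty or ends outside $C$. We use levels, territories, and cells within each copy.

*Ray.* If $z$ is a step of level $m>0$, then $(\varepsilon,\{z\})$ is a track with $\kappa(x)=0^{\lfloor\ell(x)/m\rfloor}$.

*Loop.* Let $z$ be the step and $f$ the visible element, with witnesses $i,v,v'$. Put $y=vv'z$ and $p=p_0zzy$, where $p_0\in\Sigma^*$ has value $f$. Since $z$ contains a letter of $A$, every word ending in an expansion of $z$ is a step. So $(p,\{zy\})$ is a track, with $\kappa$ as above for $m=\ell(zy)$. Its worlds are steps of positive level and value $f$, and they all lie in $L_{iv'z}$.

In the other two cases we first make the fork $W$ consist of steps of equal level. The track will be $(p,W')$ with $W'=u\Gamma Wy$, where $u,y$ are steps and $\Gamma$ is a finite set of steps of level $0$. Let $m$ be the common level of the words of $W'$. We will distinguish at most one cell in each territory of positive level so that:

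(∗) If $x\in O$ and $x\xrightarrow{u}x'$, then $x'g$ is in a distinguished cell for some $g\in\Gamma$.

This suffices. For a territory $\tau$ with a distinguished cell, let $Z_0^\tau,Z_1^\tau$ be the cones from Lemma 4(3). For other territories let them be empty. Colour a territory of level $l\ge m$ with $1$ if it lies in $Z_1^\tau$, where $\tau$ is its ancestor of level $l-m+\ell(u)$. Otherwise colour it with $0$. Let $\kappa(x)$ list the colours on the way to $x$ at those of the levels $\ldots,\ell(x)-m,\ell(x)$ that are at least $m$.

For an unfolding $h$ from $x\in O$, property (∗) puts some $h(ug)$ in the distinguished cell of a territory $\tau$. For each $j$, some $h(ugwy)$ with $w\in W$ then lies in $Z_j^\tau$. So the track is branching.

*Tree.* Append to each word of $W$ all the others, which makes the levels equal. Take $z\in W$, define $y$ and $p$ as for (Loop), and put $u=\varepsilon$. Among the steps of level $0$ that fix $f$, let $\Gamma$ contain one of each value. Again $O\subseteq L_{iv'z}$ consists of steps of positive level and value $f$. In each territory that meets $O$, distinguish the cell of one member of $O$. Lemma 4(1) gives (∗), because expansions preserve values.

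*Branch.* Replace each $w\in W$ by $wa_0\prod_{w'\ne w}vw'a_0$, and replace $\alpha$ by $(\alpha a_0)^{|W|}$. Now $W$ consists of steps of equal level, and still $vW\subseteq L_\alpha$.

For an address $\gamma$, let $E_\gamma$ consist of the words $xv'$, where $x\in L_\gamma\cap C^*$ is a step and $v'$ expands $v$. This set is closed under expansions. Choose $\gamma$ and a territory of positive level in which $E_\gamma$ meets the largest possible number $k$ of cells. Here $1\le k\le|S|$, since $wv\in E_w$ for $w\in W$.

Let $u$ be a step in that territory. Lemma 4(1) gives a set $\Gamma$ such that $u\Gamma\subseteq E_\gamma$ meets all $k$ cells. With $p=y=\varepsilon$ we have $W'\subseteq L_{\gamma\alpha}$.

Let $x\in O$ have level $jm$, and let $x\xrightarrow{u}x'$. Then $x'\Gamma\subseteq E_{\gamma'}$ for $\gamma'=(\gamma\alpha)^j\gamma$, and $x'\Gamma$ meets $k$ cells by Lemma 4(2). By maximality, these are all the cells of this territory that meet $E_{\gamma'}$. They therefore depend only on the territory. Distinguishing one of them gives (∗). ∎

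### 4.2 Clusters and Upper Bounds

For a finite $C$-structure $X$ and $\mu\ge1$, let $X^\mu$ be its product with the automaton and with a counter of cuts that stops at $\mu$. By Lemma 3 this is a $C$-structure. Each point has a state and a level, the latter being the value of the counter.

A *start set* is a set of points of state $\lambda_0$ and level $0$ that is closed under paths labelled in $P$. Given a start set, call $G\subseteq X^\mu$ *minimal* if it is minimal among the $C$-serial sets that contain a start point. Every unfolding in $G$ from a start point is then onto $G$.

A *cluster* is a minimal nonempty set of live points that is closed under the inner arrows of $G$. Any two of its points are joined by inner paths.

**Lemma 5.** *Let $G$ be minimal. All paths and unfoldings below are in $G$.*

1. *Every live point is in a cluster, and only one cluster has level $0$.*
2. *Each cluster has at most $|S|$ representatives with the following properties, for all $a\in A$. A point with an $a$-successor in the cluster has one among its representatives. From each start point, some path with label $w$ satisfying $\overline{e_aw}=\bar a$ leads to a representative of level $0$.*
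3. *Let $y_0,y_1$ be in different clusters of the same level $m$, where $0<m<\mu$, and let $E\subseteq C^*$. If $y_0,y_1\in h(E)$ for every unfolding $h$ from a start point, then $E$ contains a fork.*

*Proof.* 1. From a point of state $\lambda_a$, follow an inner path, labelled $w$, into a cluster. Since $\overline{aw}\,\mathcal R\,\bar a$, we can continue inside the cluster until the whole label fixes $\bar a$. So the dead points and the points in clusters form a serial set containing a start point, and this set is $G$. The live points of level $0$ are all reached from one start point by inner arrows.

2\. For a cluster $Q$, consider the pairs $(y,\beta)$ with $y\in Q$ and $\beta$ in the state of $y$. Draw an edge $(y,\beta)\to(y',\beta\bar c)$ for each inner arrow $y\xrightarrow{c}y'$. Take a strongly connected component with no outgoing edge. It projects onto $Q$, since inner paths lift. For each $\beta$ that occurs in it, choose one pair, and make its point a representative.

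If $y\in Q$ has state $\lambda_a$, it occurs in the component with some $\beta\,\mathcal L\,\bar a$. A path to the pair chosen for $\beta$ has a label that fixes $\beta$, and hence fixes $\bar a$. This gives the first property. For the second, follow $e'_a$ from the start point and argue in the same way.

3\. By König's lemma, the hypothesis holds with a finite $W\subseteq E$ in place of $E$. Fix an unfolding $g$ from a start point. Let $Z_j$ be the cone generated by the words that end in a cut and that $g$ sends to the cluster of $y_j$. These words all end in their $m$-th cut, so $Z_0$ and $Z_1$ are disjoint.

If $h$ is an unfolding of the tree from $x\in P$, then $g\circ h$ is an unfolding from a start point. So $g(h(w))=y_j$ for some $w\in W$. The part of $h(w)$ after its last cut is inner. By part 1, $h(w)\in Z_j$. ∎

Each of the three upper bounds is proved by induction on the stages, passing from $B$ to $C$. The case of the empty alphabet is trivial each time.

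**Proposition 3.** *If (Ray) fails, every satisfiable formula has a model whose size is bounded by a constant.*

*Proof.* We show that every point of a finite $C$-serial structure $X$ lies in a $C$-serial subset of bounded size. It lies in a bounded $B$-serial subset. So it suffices, given $x\in X$ and $a\in A$, to find a bounded $C$-serial set containing an $a$-successor of $x$.

Take as start points of $X^1$ the points $(y,\lambda_0,0)$ such that a path of value $\bar e_a$ leads from $x$ to $y$. Let $G$ be minimal. No word has a cut, so all arrows of $G$ are inner and $G$ is one cluster. Put each representative in a bounded $B$-serial subset of $G$. By Lemma 5(2), the projection of their union to $X$ is as required. Now apply Lemma 2. ∎

**Proposition 4.** *If (Tree) fails, satisfiability is in PSPACE.*

*Proof.* Given an alphabet $C$ and a set $Y$ of types, we define $\mathrm{Win}_r(H)$ for sets $H$ of types. Think of $H$ as the types already assumed to be good. Put $\mathrm{Win}_0(H)=H$. The set $\mathrm{Win}_{r+1}(H)$ is the union of $\mathrm{Win}_r(H)$ and all sets $Z_0$ that begin an infinite sequence $Z_0,Z_1,\ldots\subseteq{\downarrow}Y$ such that $|Z_m|\le|S|$ and
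$$\text{each }t\in Z_m\text{ has, for each }c\in C,\text{ a }c\text{-successor in }\mathrm{Win}_r(H\cup Z_m\cup Z_{m+1}).$$
These sets are monotone in $Y$, $H$, and $r$. Induction on $r$ gives
$$\mathrm{Win}_r(\mathrm{Win}_{r'}(H))\subseteq\mathrm{Win}_{r+r'}(H).\tag{1}$$
It also shows that each member of $\mathrm{Win}_r(H)$ lies in a set whose members outside $H$ have successors in that set for all letters. So each member of $\mathrm{Win}_r(\emptyset)$ lies in a serial set.

Let $Y$ be the set of all types and let $r$ be polynomial. Then membership in $\mathrm{Win}_r(\emptyset)$ is decidable in polynomial space. Indeed, the recursion has depth $r$ and stores at most $2r|S|$ types in $H$. Each call searches for a reachable cycle in a graph of exponential size, which Savitch's algorithm does in polynomial space.

It remains to prove, for each stage, that every $C$-serial $Y$ is included in $\mathrm{Win}_r(\emptyset)$ with $r$ polynomial in $n$. Let $r_B$ be the bound for $B$. We use the inductive hypothesis in this form:

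(†) If $Y'\subseteq{\downarrow}Y$ is $B$-serial and its members have $a$-successors in $H$ for all $a\in A$, then $Y'\subseteq\mathrm{Win}_{r_B}(H)$.

This holds because all sequences used for $B$ and $Y'$ lie in ${\downarrow}Y'$, whose members inherit these successors.

Choose ideals $S_C=I_0\supset I_1\supset\cdots\supset\emptyset$ whose successive differences are $\mathcal J$-classes of $S_C$. Put $H_j(t)=\{t*w:\bar w\in I_j\}$. We show by induction on $j$ that $t\in\mathrm{Win}_{r_j}(H_j(t))$ for all $t\in{\downarrow}Y$, with $r_j$ polynomial. For the last $j$ this is our goal. We take $r_0=0$. For the step, let $K=I_j\setminus I_{j+1}$ and $H=H_{j+1}(t)$.

*Case 1: $SK$ meets no $F_i$.* In particular $1\notin K$. By (1), $t\in\mathrm{Win}_{nr_j}(H')$, where $H'$ consists of the types $t*w$ with $w=w_1\cdots w_n$ and all $\bar w_l\in I_j$. Such a type is in $H$ unless $\bar w\in K$.

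Suppose $\overline{wv}\in K$, and follow the types along $wv$. Every factor that includes some $w_l$ has its value in $K$. So a token that fires at or after the end of $w_l$ was created after the beginning of $w_l$, by the firing of a token of greater modal depth. By induction on $l$, its modal depth is at most $n-l$.

Hence nothing fires at or after the end of $w$, and $t*wv=(t*w)\cdot\bar v$. For fixed $w$, these types form a set $Z$ of size at most $|S|$ with successors in $Z\cup H$. Thus $H'\subseteq\mathrm{Win}_1(H)$, and $r_{j+1}=nr_j+1$ works.

*Case 2: $s_0k_0\in F_i$ for some $s_0\in S$ and $k_0\in K$.* For every $k\in K$, there is $k_1$ with $k\,\mathcal R\,k_1\,\mathcal L\,k_0$ in $S_C$. So some left multiple of $k$ is visible, and no fork consists of steps that fix $k$.

Let $X$ consist of the pairs $(t*w,\bar w)$, with arrows $(t',s)\xrightarrow{c}(t'*v,s\bar c)$ for all expansions $v$ of $c$. Call the second component the value of the point. We claim that if $(t',s)\in X$, $a\in A$, and $s,s\bar a\in K$, then $t'$ has an $a$-successor in $\mathrm{Win}_{r_B+1}(H)$. Given the claim, (†) for $Y'=H_j(t)$ and (1) show that $r_{j+1}=r_j+2r_B+1$ works.

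Put $k=s\bar e_a\in K$. Let $\mu$ exceed the number of sets of types. Take as start points of $X^\mu$ those over the pairs $(t'*v,k)$ with $\bar v=\bar e_a$, and let $G$ be minimal.

At each level $m<\mu$, at most one cluster has points with value in $K$. Otherwise Lemma 5 gives a fork $W$ with $k\bar w\in K$ for all $w\in W$. Then $k\bar w\,\mathcal R\,s$ in $S_C$. Extend each $w$ by a word that returns to $s$, and then by $e_a$. The result is a fork of steps that fix $k$, a contradiction.

Let $Z_m$ be the set of types of the representatives of this cluster, or $\emptyset$ if there is no such cluster. For $m+1<\mu$, the types of the points of level $m$ form a $B$-serial set. By Lemma 5(1,2), they have successors in $H\cup Z_m\cup Z_{m+1}$ for all letters of $A$. By (†), each member of $Z_m$ therefore has successors in $\mathrm{Win}_{r_B}(H\cup Z_m\cup Z_{m+1})$ for all letters of $C$.

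Two of $Z_0,\ldots,Z_{\mu-1}$ coincide, and repeating the part between them gives an infinite sequence. So $Z_0\subseteq\mathrm{Win}_{r_B+1}(H)$. By Lemma 5(2), $Z_0$ contains an $a$-successor of $t'$. ∎

For the NP bound we first limit how far an address can reach.

**Lemma 6.** *If (Loop) and (Branch) fail, the words of $L_\alpha\cap C^*$ have level $O(|\alpha|)$.*

*Proof.* Changing the initial state changes the number of cuts by at most one. So it suffices to bound the levels in $L_i\cap C^*$.

A word with more than $|S||\Sigma|$ cuts has the form $x_1ax_2ax_3$, where both displayed letters are cuts and $\overline{x_1a}=\overline{x_1ax_2a}$. Suppose it is in $L_i$. Put
$$v=x_1e_a,\qquad z=e'_ax_2e_a,\qquad y=e'_ax_3,\qquad f=\bar v.$$
Then $v$ and $z$ are steps, $z$ has positive level and fixes $f$, and $f\bar y\in F_i$. Since (Loop) fails, $f\bar y$ is strictly below $f$ in the $\mathcal R$-order of $S_C$.

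Let $m=\ell(y)+1$ and $W=\{z^mya_0z,\ ya_0z\}$. Divide the words $x$ that end in their $m$-th cut according to whether $f\bar x\,\mathcal R\,f$ in $S_C$. This gives two disjoint cones. The words of $P$ fix $f$, so an unfolding from $P$ sends the first word of $W$ into the first cone and the second word into the other. Thus $W$ is a fork. Since $vW\subseteq L_{ia_0z}$, this contradicts the failure of (Branch). ∎

**Proposition 5.** *If (Loop) and (Branch) fail, every satisfiable formula has a model of polynomial size.*

*Proof.* Let $Y$ be a $C$-serial set of types and $t_0\in Y$. Call a $C$-serial subset of ${\downarrow}Y$ *small* if its size is bounded by a polynomial in $n$ that depends only on the logic. We show that $t_0$ lies in a small set, assuming the same for $B$. Lemma 2 then gives the result.

Call a token *native* if its first component is in $S_C$. Let $X$ consist of the pairs $(t,s)\in{\downarrow}Y\times S_C$ in which every token of $t$ is native or belongs to $t_0\cdot s$. Put $(t,s)\xrightarrow{c}(t',s\bar c)$ when $t\xrightarrow{c}t'$. The set $X$ is serial, contains $(t_0,1)$, and is closed under passing to smaller types.

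We prove that $t$ lies in a small set for every $(t,s)\in X$. We use a second induction, on the $\mathcal R$-class $\rho$ of $s$ in $S_C$, from the bottom up. From now on all values are in $\rho$ or below it.

Call $(t,s)$ *easy* if no token of $t\cdot s'$ fires for any $s'\in S_C$ with $ss'\in\rho$. The type of an easy pair lies in a small set. For $s\notin\rho$ this is the second inductive hypothesis. For $s\in\rho$, take $t$ and the types $t\cdot s'$ with $ss'\in\rho$, and add small sets for successors whose values leave $\rho$.

In general, the hypothesis for $B$ puts $t$ in a $B$-serial set of polynomial size, whose members occur in $X$ with values in $\rho$ or below it. So it suffices to prove the following: if $(t,s)\in X$, $a\in A$, and $s,s\bar a\in\rho$, then a small set contains an $a$-successor of $t$.

*A minimal set in which every token is needed.* Put $k=s\bar e_a$. We follow each token $\nu\in t\cdot\bar e_a$ separately. Let $\tilde X$ consist of the tuples $((t_\nu)_\nu,s')$, where the $t_\nu$ are types and $(\bigcup_\nu t_\nu,s')\in X$. Arrows are componentwise. Taking closures inside one member of $Y$ shows that $\tilde X$ is serial. We call the union the type of the point, and we call the point easy if the corresponding pair is.

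The start points of $\tilde X^\mu$ are those of state $\lambda_0$, level $0$, and value $k$ with $\nu\in t_\nu$ for all $\nu$. We choose $\mu$ below. Order the points by componentwise inclusion, keeping the value, state, and level fixed. Among the serial sets containing a start point, choose one with minimal downward closure, and let $G$ be its set of maximal points. Then $G$ is serial and contains a start point.

Given an unfolding $h$ in $G$ from a start point, define $h'\le h$ by
$$h'(\varepsilon)_\nu=\mathrm{cl}_{h(\varepsilon)_\nu}(\{\nu\}),\qquad h'(wc)_\nu=\mathrm{cl}_{h(wc)_\nu}\big(h'(w)_\nu\cdot\bar c\big).$$
The range of $h'$ is serial and contains a start point, so it has the same downward closure as $G$. Since $G$ is an antichain,
$$\text{for every }y\in G\text{ there is }w\text{ with }h'(w)=h(w)=y.\tag{2}$$
In particular $G$ is minimal.

*Counting clusters.* Let $y\in G$ be live, of positive level, and not easy. There are a component $y_\nu$, a token $(s_1,\Box_i\psi)\in y_\nu$, and a word $v$ that keeps the value of $y$ in $\rho$ and has $s_1\bar v\in F_i$.

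A word $w$ as in (2) has a cut. Extending it by a word that returns to $s$, and then by $e_a$, gives a step of positive level that fixes $k$. Since (Loop) fails, no left multiple of $k$ is visible. So no token of $t_0\cdot s'$ fires for any $s'\in\rho$. If $\nu$ were in $t_0\cdot k$, its component of $h'$ along $wv$ would be a single token that never fires, contrary to the choice of $v$.

Hence $\nu$ comes from a native token of $t$. Its first component is then the value of a word $v_\nu\in C^*e_a$, which is a step. Let $\alpha$ list the modalities on the branch of the syntax tree from the box of $\nu$ down to $\Box_i\psi$, both included. Whenever $h'(w)=y$, tracing the token back through the closures shows that $v_\nu wv\in L_\alpha$. Put
$$E_{\nu,\alpha}=\{w: v_\nu w\text{ is a prefix of a word of }L_\alpha\cap C^*\}.$$
By (2), $y\in h(E_{\nu,\alpha})$ for every $h$.

By Lemma 6 the level of $y$ is $O(n)$, and we take $\mu$ above this bound. The set $E_{\nu,\alpha}$ contains no fork, since extending its words would give (Branch). By Lemma 5(3), the cluster of $y$ is determined by $\nu$, $\alpha$, and its level. So only $O(n^3)$ clusters contain points that are not easy.

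*The small set.* Take the representatives of these clusters and of the cluster of level $0$. The types of the points of $G$ form a $B$-serial set $Y'$. Put the type of each chosen representative in a $B$-serial subset of ${\downarrow}Y'$ of polynomial size.

For each letter of $A$, every type obtained has a successor that is the type of a chosen representative or of an easy point. In the second case add a small set for that successor. The union is small, and by Lemma 5(2) it contains an $a$-successor of $t$. ∎

### 4.3 Characterizing the Complexity of Regular Grammar Logics

**Theorem 1.** *Fix a regular grammar logic with seriality and without converse, and consider satisfiability for its diamond-free formulas.*

1. *If (Tree) holds, the problem is EXP-complete, even with one variable.*
2. *Otherwise, if (Loop) or (Branch) holds, it is PSPACE-complete, even with one variable.*
3. *Otherwise, if (Ray) holds, it is NP-complete, even with one variable.*
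4. *Otherwise, it is NP-complete, but formulas $\phi$ with $v$ variables can be decided in time $2^{O(v)}|\phi|$. In particular, the one-variable fragment is in P.*

*Given automata for the logic, (Ray), (Loop), and (Tree) are decidable, and (Branch) is semi-decidable.*

*Proof.* The lower bounds come from Proposition 2 and from propositional satisfiability. The upper bounds come from Lemma 2 and Propositions 4, 5, and 3, respectively. In case 4 we try all valuations on finitely many fixed frames.

(Ray) and (Loop) ask whether certain regular languages are nonempty. For the other two conditions we use Rabin's theorems: monadic second-order logic on the tree $C^*$ is decidable [15], and a satisfiable formula of that logic is satisfied by regular sets [16]. That a given finite set is a fork can be expressed in this logic. So (Branch) is semi-decidable.

For (Tree), fix a stage and a visible $f$, and let $E$ be the regular set of steps that fix $f$. A word is in $E$ exactly when its expansions are. Consider the sentence: there are disjoint cones $Z_0,Z_1$ such that, for every $x\in P$, every serial set containing $x$ meets both $Z_0\cap xE$ and $Z_1\cap xE$.

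This sentence holds if $E$ contains a fork. Conversely, suppose it holds, and choose regular cones. Every $x\in P$ forces both along $E$. Take a deterministic automaton recognizing $P$, $Z_0$, and $Z_1$, with an $a$-arrow for each run on an expansion of $a$. Its unfoldings lift to the tree. König's lemma, applied to this finite structure, replaces $E$ by a finite subset. ∎

### 4.4 Characterizing the Complexity of $(N,\subset,F)$

In the setting of [1], $\subset$ is a strict partial order on $N$, and $F(i)\in\{\mathsf D,\mathsf T,\mathsf{D4},\mathsf{S5}\}$. In a frame, $R_i$ satisfies the frame conditions of $F(i)$, and $R_j\subseteq R_i$ when $j\subset i$. Symmetry is not covered by Theorem 1, so we give a direct argument.

Now let $\Sigma$ be the set of minimal modalities whose logic is $\mathsf D$ or $\mathsf{D4}$, and let $A_i=\{a\in\Sigma:a\subseteq i\}$. The *weight* of a subset of $\Sigma$ counts $2$ for each $\mathsf D$-modality and $1$ for each $\mathsf{D4}$-modality. We call a modality $i$:

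- *transitive* if $F(i)\in\{\mathsf{D4},\mathsf{S5}\}$;
- *reflexive* if $F(j)\in\{\mathsf T,\mathsf{S5}\}$ for some $j\subseteq i$;
- *ambiguous* if $|A_i|\ge2$, or if $|A_i|=1$ and $i$ is reflexive.

**Theorem 2.** *Consider diamond-free satisfiability for $(N,\subset,F)$.*

1. *If $A_i$ has weight at least $3$ for some transitive $i$, it is EXP-complete, even with one variable.*
2. *Otherwise, suppose that $A_i$ has weight $2$ for some transitive $i$, or that $\Sigma$ has weight at least $3$ and some modality is ambiguous. Then it is PSPACE-complete, even with one variable.*
3. *Otherwise it is NP-complete. The one-variable fragment is NP-complete if $\Sigma$ has weight at least $2$, and is in P if not.*

*Proof.* Let $M$ be the set of words over $\Sigma$ in which no $\mathsf{D4}$-letter occurs twice in a row. Put $x\xrightarrow{a}xa$ if $xa\in M$, and $x\xrightarrow{a}x$ otherwise.

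Define regular languages $\Lambda_i$ over letters and their inverses. Let $U_i=\{i\}$ for $i\in\Sigma$, and $U_i=\bigcup_{j\subset i}\Lambda_j$ otherwise. According as $F(i)$ is $\mathsf D$, $\mathsf T$, $\mathsf{D4}$, or $\mathsf{S5}$, let $\Lambda_i$ be
$$U_i,\qquad U_i\cup\{\varepsilon\},\qquad U_i^+,\qquad\text{or}\qquad(U_i\cup U_i^{-1})^*.$$
Let $R_i$ join the ends of the walks in $M$ labelled in $\Lambda_i$. This is a frame of the logic.

Define types as in Section 2, with states of automata for the $\Lambda_i$ in place of elements of $S$. Two types are *$a$-compatible* if tokens pass forward on $a$ and backward on $a^{-1}$. As in Lemma 2, the worlds of any model have types that are compatible along each $R_a$, and elimination of types gives the EXP bound.

If $a$ is a $\mathsf{D4}$-letter, an infinite $R_a$-chain repeats a type. So every world has an $a$-successor whose type is $a$-compatible with itself. Choosing such successors labels $M$ compatibly along all arrows. Hence every satisfiable formula can be satisfied at the root of $M$, and Section 3 applies with $\pi_a=a$.

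*Lower bounds.* In an alphabet of weight at least $2$, let $z$ be a $\mathsf D$-letter or a word of two distinct letters. Then $(\varepsilon,\{z\})$ and $(z,\{z\})$ are tracks.

In an alphabet of weight at least $3$, given letters $a\ne b$, choose $c$ to be a third letter or a $\mathsf D$-letter. For $W=\{abc,bac\}$ we have $W^*\subseteq M$. So $(\varepsilon,W)$ and $(abc,W)$ are branching tracks.

If $i$ is transitive, then $R_i$ leads from the root to every nonempty word of $M$ over $A_i$. If $i$ is ambiguous, either we can take $a,b\in A_i$ and cover $W$ by the address $iic$, or we can take $a\in A_i$ with $i$ reflexive and cover $W$ by $ibic$. Proposition 1 now gives all the one-variable lower bounds.

*The PSPACE bound.* Call an alphabet *light* if its weight is at most $2$. Outside case 1, each word of $\Lambda_i$ uses a single light alphabet, by induction on $i$. Let $M_d$ consist of the words of $M$ that are products of at most $d$ words over light alphabets. A walk labelled in $\Lambda_i$ that starts in $M_d$ stays in $M_{d+1}$. So it suffices to label the tree $M_n$ compatibly, with $\phi$ at the root.

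Factor each word greedily. Its *rank* is the number of factors, paired with the number of distinct letters in the last factor. There are at most $2n+1$ ranks. They never decrease lexicographically along a branch, and at most one child has the rank of its parent.

The subtree below a word depends only on its rank, its last letter, and the alphabet of its last factor. We follow the branch of constant rank until it ends or until these data and the type repeat, and we treat the other children recursively. As in Proposition 4, this takes polynomial space.

*Case 3.* Every transitive $i$ has $A_i$ of weight at most $1$, so every $R_i$ joins only equal or adjacent words. If no modality is ambiguous, each $R_i$ is a function, and $\phi$ inspects at most $n$ worlds. Otherwise $\Sigma$ has weight at most $2$, and $M$ has at most $2n+1$ words of length at most $n$. In both cases we guess the valuation on these worlds. If $\Sigma$ has weight at most $1$, then $M$ has at most two worlds. ∎

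**Remarks.** The following three logics fall under the last case of the classification theorem in the arXiv version of [1].

- Unimodal $\mathsf D$. Its one-variable fragment is NP-complete.
- $F(1)=F(2)=\mathsf D$ and $F(3)=\mathsf T$, with the single inclusion $1\subset3$. Its one-variable fragment is PSPACE-complete.
- $F(1)=F(2)=F(3)=\mathsf{D4}$ and $F(4)=\mathsf D$, with $1\subset4$ and $2\subset4$. Its one-variable fragment is PSPACE-complete.

So that case cannot hold as stated unless P = PSPACE.

## 5 Final Remarks

For regular grammar logics with seriality and without converse, the diamond-free fragments fall into three complexity classes, and into four with one variable. Exponential time arises when a fork can be repeated indefinitely within the reach of one box.

We leave three questions open. The first is whether (Branch) is decidable; a computable bound on its witnesses would make Theorem 1 fully effective. The second is whether the classification extends to all regular grammar logics with converse, where we have treated only the family of Theorem 2. The third is what happens for systems of axioms $\Box_i\phi\to\Box_j\Box_i\phi$ whose grammar is not regular.
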